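# Near-Linear Structure Learning in Factored-state MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning along a single trajectory in a discounted MDP with $n$ binary factors, each having at most $k$ unknown parents. Existing bounds on the number of timesteps at which the learner's policy is not $\epsilon$-optimal grow at least as fast as $n^k$, and we show that every deterministic algorithm must pay this much. We give a randomized algorithm for which the number is $O(2^k n\ln n)$ when the accuracy, confidence, discount factor and number of actions $A$ are fixed. The algorithm need not know $k$, and its bound is near-linear in the size of any decision-tree model, whatever the depth. For every fixed $k\ge2$ the order $n\ln n$ is optimal. For each discount factor we determine its coefficient, which is quasi-polynomial in $1/\epsilon$, up to a factor polynomial in $A/\epsilon$.

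## Introduction

An agent whose state consists of $n$ bits cannot hope to visit every state. It can still learn if each bit evolves according to a simple rule, such as a small table in a dynamic Bayesian network (DBN) or a small decision tree. A standard measure of its efficiency is the number of timesteps at which its policy is more than $\epsilon$ from optimal (Kakade 2003). We call these timesteps *mistakes*.

When the parents of each bit are given, polynomially many mistakes suffice (Kearns & Koller 1999). Strehl, Diuk, & Littman (2007) removed the need to know the parents. Their main theorem reduces the task to an online prediction problem in which the predictor must be accurate or abstain. For DBNs of degree $k$, with $A$ actions and discount factor $\gamma$, their algorithm SLF-Rmax makes
$$\tilde O\left(\frac{n^{2k+3}Ak}{\epsilon^3(1-\gamma)^6}\right)$$
mistakes. The model itself has only $2^knA$ table entries.

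Later work has narrowed this gap without removing $k$ from the exponent of $n$. The Met-Rmax algorithm of Diuk, Li, & Leffler (2009) lowers the exponent to $k+3$, which is the best published bound we know in this setting. Chakraborty & Stone (2011) dispense with knowledge of $k$ in ergodic MDPs. Rosenberg & Mansour (2021) prove a regret bound for communicating MDPs that contains the factor $\binom nk$. For an arbitrary class of $N$ environments, Lattimore, Hutter, & Sunehag (2013) give upper and lower bounds nearly linear in $N$, in a framework where policies are deterministic.

A separate line of work explores by randomizing. Abe & Long (1999) and Foster & Rakhlin (2020) play each action of a contextual bandit with probability inversely related to its estimated gap. Foster et al. (2021) reduce episodic decision making to online estimation in Hellinger distance. Dann et al. (2022) analyze myopic exploration in episodic MDPs by a change of measure, at a worst-case cost exponential in the horizon. We use all three ideas. Our setting differs in that there are no resets, the count of mistakes must stay finite forever, and the agent is judged at every timestep, even in the middle of an exploratory excursion.

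We make two contributions. First, we prove a reduction to online prediction that does not require the predictor to abstain. It gives a mistake bound near-linear in the size of the model. For fixed $A,\epsilon,\gamma$ and confidence, the bound for DBNs is $O(2^kn\ln n)$. Second, we prove matching lower bounds. For fixed $k\ge 2$, $\gamma$ and confidence, small $\epsilon$ and large $n$, the optimal number of mistakes is
$$n\ln n\cdot\left(\frac{A}{h_0\sqrt\epsilon}\right)^{h_0}\cdot(A/\epsilon)^{\pm O(1)},\qquad h_0=\frac{\ln(1/\epsilon)}{\ln(1/\gamma)}. \tag{1}$$
Deterministic algorithms need $\Omega(n^k)$ mistakes. Hence no deterministic refinement of the optimistic methods above can match our dependence on $n$.

Our upper bound is not polynomial in $1/\epsilon$ or $1/(1-\gamma)$. Some such price is necessary: the lower bounds rule out every guarantee of the form $f(k)\,\mathrm{poly}(n,1/\epsilon)$. When $\epsilon$ or $1-\gamma$ is very small for the given $n$, the Met-Rmax bound is the better one. Given $k$, both bounds can be evaluated in advance, so their minimum is attainable. Our concern is experience, and we treat computation only briefly.

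The next two sections fix the setting. We then pose the prediction problem and solve it with the Interval Algorithm. After that we present the reinforcement-learning algorithm, analyze it, and specialize it to DBNs and decision trees. We finish with the lower bounds.

## Background

**Definition 1** *A* **finite MDP** *consists of a finite state set, a set of $A\ge2$ actions, transition probabilities $T(s'|s,a)$, expected rewards $R(s,a)\in[0,1]$, and a discount factor $0<\gamma<1$.*

Write $H=1/(1-\gamma)$ and $\lambda=\ln(1/\gamma)$, so that $\lambda\ge1/H$. The optimal value functions $V^*$ and $Q^*$ take values in $[0,H]$.

A *history* is a sequence $\sigma_t=(s_1,a_1,\dots,s_t)$. An algorithm is a map $\pi$ from histories to distributions over actions. It is *deterministic* if all these distributions are point masses. The value of its policy at time $t$ is
$$V^\pi(\sigma_t)=E\Big[\sum_{j\ge0}\gamma^jR(s_{t+j},a_{t+j})\,\Big|\,\sigma_t\Big].$$

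**Definition 2** *Timestep $t$ is a* **mistake** *if $V^\pi(\sigma_t)<V^*(s_t)-\epsilon$.*

This is the criterion of Strehl, Diuk, & Littman (2007), who write $V^{\mathcal A_t}(s_t)$ for the value. It judges the policy rather than the action drawn from it, so a policy may give a poor action a small probability without making a mistake.

The Hellinger distance $d$ is defined by $d^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}$. Total variation distance satisfies $d^2\le \mathrm{TV}\le\sqrt2\,d$, and $d^2$ is subadditive over the components of product distributions. We identify $p\in[0,1]$ with the distribution $p(1)=p$, $p(0)=1-p$, and write $x_+=\max\{x,0\}$. We also use Ville's inequality: a nonnegative supermartingale that starts at 1 stays below $1/\delta$ forever with probability at least $1-\delta$.

### Factored-state MDPs

In a factored-state MDP the states are vectors $s\in\{0,1\}^n$, whose coordinates are called *factors*. As in Strehl, Diuk, & Littman (2007), the reward function is known, the transitions are unknown, there is a single trajectory, and the following holds.

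**Assumption 1** *The factors of the next state are conditionally independent: $T(s'|s,a)=\prod_iP_i(s'(i)|s,a)$.*

## Different Models

The MDP has **degree** $k$ if each function $s\mapsto P_i(1|s,a)$ depends on at most $k$ factors, which may vary with $i$ and $a$. This is the DBN model.

The MDP has **size** $L$ if these $nA$ functions are computed by decision trees with at most $L$ leaves in total. Each internal node tests one factor, and each leaf holds a probability. Necessarily $L\ge nA$, and an MDP of degree $k$ has size $2^knA$. A small tree can be very deep, and our bound will depend on size alone.

## Structure-Learning Problem

**Definition 3 (Structure-Learning Problem without abstention)** *There is an unknown target $P:\{0,1\}^n\to[0,1]$. At each step the learner receives an input $x_t$, announces $\hat p_t\in[0,1]$, and then sees a bit $y_t$. The inputs may depend on the past and on outside randomness. Given everything that precedes it, $y_t$ equals 1 with probability $P(x_t)$. The prediction is a deterministic function of $x_t$ and the earlier input-output pairs.*

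**Definition 4** *A learner with parameters $\beta,\delta\in(0,1)$ has* **prediction cost** *$\zeta(\beta,\delta)$ on $P$ if, however the inputs are chosen, with probability at least $1-\delta$,*
$$\sum_t\big(d(\hat p_t,P(x_t))-\beta\big)_+^2\le\zeta(\beta,\delta).$$

This asks less than the admissibility condition of Strehl, Diuk, & Littman (2007). If an admissible learner is run at accuracy $\beta^2$ and its abstentions are replaced by $1/2$, its prediction cost is at most its bound on abstentions. Our learner may be wrong without knowing it.

### The Interval Algorithm

The sum in Definition 4 runs over all time, so a regret bound that grows with $t$ is not enough. We use experts that predict intervals and that object to a prediction only when it falls outside their interval. The method adapts the specialists of Freund et al. (1997) and the fixed-point forecasts of Chernov & Vovk (2009). Using the nearest point of an interval is in the spirit of robust testing (Huber 1965).

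Let $J=\lceil2/\beta\rceil$, and cover $[0,1]$ by the *bins*
$$\Big[\sin^2\tfrac{\pi(j-1)}{2J},\ \sin^2\tfrac{\pi j}{2J}\Big],\qquad j=1,\dots,J.$$
Since $d^2(\sin^2\theta,\sin^2\theta')=1-\cos(\theta-\theta')$ on $[0,\pi/2]$, each bin has Hellinger diameter at most $\beta$.

An *expert* $f$ is a decision tree of depth at most $n$ with a bin at each leaf. Let $f(x)$ be the bin reached by $x$, and let $[q]_I$ be the point of the interval $I$ nearest to $q$. The algorithm keeps a distribution $w_t$ over experts.

- *Initialization.* An expert with $\ell$ leaves has weight proportional to $(4nJ)^{-\ell}$.
- *Prediction.* The prediction $\hat p_t$ is the smallest solution $q\in[0,1]$ of $q=\sum_fw_t(f)\,[q]_{f(x_t)}$.
- *Update.* With $q_{t,f}=[\hat p_t]_{f(x_t)}$, set $w_{t+1}(f)=w_t(f)\,q_{t,f}(y_t)/\hat p_t(y_t)$.

These steps are well defined. Suppose all weights are positive. The right side of the prediction equation is continuous in $q$. Because of the one-leaf experts, it is positive at $q=0$ and less than 1 at $q=1$. So $\hat p_t$ exists and lies in $(0,1)$. Each $q_{t,f}$ then lies in $(0,1)$, so the new weights are positive. They sum to 1 by the prediction equation.

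**Theorem 1** *If $P$ is computed by a decision tree with $\ell$ leaves, then the Interval Algorithm has prediction cost*
$$\zeta(\beta,\delta)=\frac\ell2\ln\frac{12n}{\beta}+\ln\frac1\delta .$$

**Proof:** Remove repeated tests from the tree and replace each leaf by a bin containing it. This gives an expert $f$ with at most $\ell$ leaves such that $P(x)\in f(x)$ for all $x$. The number of tree shapes with $j$ leaves is the Catalan number $C_{j-1}$, and $\sum_jC_{j-1}4^{-j}=1/2$. The unnormalized initial weights therefore sum to at most 1, and
$$w_1(f)\ge(4nJ)^{-\ell}\ge(12n/\beta)^{-\ell}.$$

Fix a step, and abbreviate $p=P(x_t)$, $\hat p=\hat p_t$ and $q=q_{t,f}$. The point $q$ lies between $\hat p$ and $p$. Consider the affine function
$$\phi(z)=z\sqrt{\hat p/q}+(1-z)\sqrt{(1-\hat p)/(1-q)} .$$
It is decreasing if $\hat p<q$, increasing if $\hat p>q$, and constant otherwise. In every case $\phi(p)\le\phi(q)=1-d^2(\hat p,q)$.

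Now $\phi(p)$ is the conditional expectation of $\sqrt{w_t(f)/w_{t+1}(f)}$. Hence
$$\sqrt{\frac{w_1(f)}{w_{t+1}(f)}}\ \exp\Big(\sum_{j\le t}d^2(\hat p_j,q_{j,f})\Big)$$
is a supermartingale starting at 1. Since $w_{t+1}(f)\le1$, Ville's inequality gives
$$\sum_td^2(\hat p_t,q_{t,f})\le\tfrac12\ln\frac1{w_1(f)}+\ln\frac1\delta$$
with probability at least $1-\delta$. Finally, $q$ and $p$ share a bin, so $d(\hat p,p)-\beta\le d(\hat p,q)$. □

## The General SLF-IGW Algorithm

We call our algorithm **SLF-IGW**, for structure learning in factored MDPs with inverse gap weighting. Like SLF-Rmax, it runs one predictor for each factor and action. It has no exploration bonus. It gives every action a probability that decreases with the action's estimated loss, and these probabilities are small enough that exploring is not itself a mistake.

The intuition is as follows. A prediction error matters only if it can be reached along a path whose estimated losses could still be repaid. The agent follows every such path with a probability that does not depend on $n$. It therefore pays only for the errors its predictors actually make, and never has to rule out all the structures that might have been present.

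Formally, set
$$\eta=\frac{\epsilon}{8H},\qquad \beta=\frac{\eta}{H\sqrt{2n}} .$$
For any history $\sigma$ ending in state $s$, let $\hat P_i(\cdot|\sigma,a)$ be the prediction of learner $(i,a)$ on input $s$, after it has been trained on the transitions in $\sigma$ that used action $a$. Let $\hat T=\prod_i\hat P_i$. We plan in the MDP whose states are histories:
$$\hat Q(\sigma,a)=R(s,a)+\gamma\sum_{s'}\hat T(s'|\sigma,a)\,\hat V(\sigma as'),\qquad \hat V(\sigma)=\max_a\hat Q(\sigma,a). \tag{2}$$
These equations have a unique bounded solution, with values in $[0,H]$. As in Bayes-adaptive planning (Duff 2002), the plan anticipates the predictors' own updates. One Bellman equation therefore holds along the entire run.

A *planner* takes $\sigma$ and, using fresh randomness if any, returns numbers $\tilde Q(a)$. We require that, with probability at least $1-\eta/H$, all of them are within $\eta/2$ of $\hat Q(\sigma,a)$. Unrolling Equation 2 to a sufficient finite depth is one such planner.

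**Algorithm 1** SLF-IGW

1. For each factor $i$ and action $a$, start a learner with parameters $\beta$ and $\delta/(2nA)$.
2. For $t=1,2,\dots$:
   - Call the planner on $\sigma_t$, and set $\tilde g(a)=\max_{a'}\tilde Q(a')-\tilde Q(a)$.
   - Give each action $a$ probability $\dfrac{\eta}{A(\eta+\tilde g(a))}$, and add the remaining probability to a maximizer of $\tilde Q$.
   - Draw $a_t$ from this distribution and observe $s_{t+1}$.
   - For each $i$, train learner $(i,a_t)$ on $(s_t,s_{t+1}(i))$.

## Theoretical Analysis

The price of the reduction is the following quantity, which depends on neither $n$ nor the structure:
$$\Gamma=\left(\frac{10AH}{h\sqrt\eta}\right)^{h},\qquad h=\frac{\ln(1/\eta)}{\lambda}.$$
Note that $\eta=\gamma^h$. For $\eta<1$ we have $h\sqrt\eta\le H\sqrt\eta\ln(1/\eta)\le H$, so $\Gamma\ge1$.

**Theorem 2** *Let $0<\epsilon<H$ and $0<\delta<1$. Consider a factored-state MDP in which learner $(i,a)$ has prediction cost $\zeta_{i,a}$ on $P_i(1|\cdot,a)$, and put $Z=\sum_{i,a}\zeta_{i,a}(\beta,\delta/(2nA))$. With probability at least $1-\delta$, SLF-IGW makes at most*
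$$\frac{256\,\Gamma H^4}{\epsilon^2}\Big(Z+H^2\ln\frac6\delta\Big)$$
*mistakes during its entire infinite run.*

Let $\pi$ be the algorithm's policy, averaged over the planner's randomness. Let $g(\sigma,a)=\hat V(\sigma)-\hat Q(\sigma,a)\in[0,H]$. For every history,
$$\sum_a\pi(a|\sigma)g(\sigma,a)\le3\eta,\qquad \pi(a|\sigma)\ge\frac{\eta}{2A(2\eta+g(\sigma,a))}. \tag{3}$$
Indeed, the mean of $\tilde g$ under the sampling distribution is at most $\eta$, and $|\tilde g-g|\le\eta$ when the planner succeeds. The planner fails with probability at most $\eta/H\le1/2$, which adds at most $\eta$ to the mean of $g$.

The first lemma shows that a path whose losses can still be repaid is not too unlikely.

**Lemma 1** *Let $1\le m\le h$ be an integer, and let $g_0,\dots,g_{m-1}\ge0$ satisfy $\sum_{i<m}\gamma^ig_i\le\gamma^mH$. Then*
$$\prod_{i<m}\frac{2A(2\eta+g_i)}{\eta}\le\Gamma .$$

**Proof:** Since $\eta\le\gamma^m$, we have $\sum_{i<m}\gamma^i(2\eta+g_i)\le3\gamma^mH$. By the inequality of arithmetic and geometric means, the product is at most
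$$(2A/\eta)^m\,\gamma^{-m(m-1)/2}\,(3\gamma^mH/m)^m .$$
Put $c=6AH$ and $z=h-m\ge0$. The logarithm of this expression is at most
$$m\ln\frac cm+\lambda hm-\frac{\lambda m^2}2\ \le\ h\ln\frac ch+z\ln\frac{eh}c+\frac{\lambda h^2}2-\frac{\lambda z^2}2,$$
where we bounded the concave function $x\ln(c/x)$ by its tangent at $h$.

Now $\ln(eh/c)\le\ln(\lambda h)\le\sqrt{\lambda h}$, and $z\sqrt{\lambda h}-\lambda z^2/2\le h/2$. The product is therefore at most $\big(\sqrt e\,c/(h\sqrt\eta)\big)^h\le\Gamma$. □

For a history $\sigma$ ending in $s$, define the excess prediction error
$$e(\sigma,a)=\Big(\mathrm{TV}\big(T(\cdot|s,a),\hat T(\cdot|\sigma,a)\big)-\eta/H\Big)_+ .$$
In the next definition and lemma, a subscript $j$ refers to $j$ steps after $\sigma$, and expectations are taken in the true MDP. Let
$$W(\sigma)=(1-\gamma)\,E^\pi\sum_{j\ge0}\gamma^je_j^2\ \in[0,1].$$

**Lemma 2** *For every history $\sigma$ ending in $s$,*
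$$V^*(s)-V^\pi(\sigma)\le6\eta H+2H^2\sqrt{\Gamma\,W(\sigma)} .$$

**Proof:** Define the residual
$$u_j=\gamma\sum_{s'}\big(T(s'|s_j,a_j)-\hat T(s'|\sigma_j,a_j)\big)\hat V(\sigma_ja_js').$$
Since $\hat V\in[0,H]$, we have $|u_j|\le\eta+He_j$. By Equation 2, under any policy,
$$R(s_j,a_j)+\gamma E[\hat V(\sigma_{j+1})\mid\sigma_j,a_j]-\hat V(\sigma_j)=u_j-g_j. \tag{4}$$
Sum Equation 4 with weights $\gamma^j$ under $\pi$. Then Equation 3 and the Cauchy–Schwarz inequality give
$$\hat V(\sigma)-V^\pi(\sigma)=E^\pi\sum_j\gamma^j(g_j-u_j)\le4\eta H+H^2\sqrt{W(\sigma)}. \tag{5}$$

Next let $E^*$ denote expectation when a deterministic optimal policy of the true MDP is followed from $\sigma$. Let $\tau$ be the first $j\ge0$ such that
$$j+1>h\qquad\text{or}\qquad\sum_{i\le j}\gamma^ig_i>\gamma^{j+1}H .$$
This is a bounded stopping time for the histories $\sigma_j$, because $\sigma_j$ determines $a_j$. The functions $Q^*$ and $\hat Q$ have the same immediate reward, so
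$$V^*(s_\tau)-\hat V(\sigma_\tau)=Q^*(s_\tau,a_\tau)-\hat Q(\sigma_\tau,a_\tau)-g_\tau\le\gamma H-g_\tau .$$
Summing Equation 4 over $j<\tau$ now yields
$$
\begin{aligned}
V^*(s)-\hat V(\sigma)&\le E^*\Big[\sum_{j<\tau}\gamma^ju_j+\gamma^{\tau+1}H-\sum_{j\le\tau}\gamma^jg_j\Big]\\
&\le2\eta H+H\,E^*\sum_{j<\tau}\gamma^je_j .
\end{aligned}\tag{6}
$$
The last step holds because either stopping condition implies $\gamma^{\tau+1}H-\sum_{j\le\tau}\gamma^jg_j\le\eta H$.

Consider a path $(a_0,s_1,\dots,s_j,a_j)$ of the optimal policy on which $j<\tau$. It satisfies the hypotheses of Lemma 1 with $m=j+1$. The ratio of its probabilities under the optimal policy and under $\pi$ is $\prod_{i\le j}1/\pi(a_i|\sigma_i)$. By Equation 3 and Lemma 1, this ratio is at most $\Gamma$. Hence $E^*[\mathbf 1\{j<\tau\}e_j^2]\le\Gamma E^\pi e_j^2$.

By Cauchy–Schwarz, the last term of Equation 6 is at most $H^2\sqrt{\Gamma W(\sigma)}$. Adding Equation 5 and using $\Gamma\ge1$ completes the proof. □

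**Proof of Theorem 2:** Write $e_t=e(\sigma_t,a_t)$ and $W_t=W(\sigma_t)$ along the actual run. Since $6\eta H=3\epsilon/4$, Lemma 2 shows that at every mistake
$$W_t>\frac{\epsilon^2}{64\,\Gamma H^4}. \tag{7}$$
It remains to bound $\sum_tW_t$.

Let $d_{t,i}$ be the Hellinger error of learner $(i,a_t)$ at time $t$. The total variation error of $\hat T$ at that time is at most
$$\Big(2\sum_id_{t,i}^2\Big)^{1/2}\le\beta\sqrt{2n}+\Big(2\sum_i(d_{t,i}-\beta)_+^2\Big)^{1/2}.$$
Since $\beta\sqrt{2n}=\eta/H$, we get $e_t^2\le2\sum_i(d_{t,i}-\beta)_+^2$. The examples given to each learner form an instance of Definition 3. By a union bound over the learners, $\sum_te_t^2\le2Z$ with probability at least $1-\delta/2$.

Put $\kappa=1-\gamma$ and $Y_t=\kappa e_t^2+\gamma W_{t+1}\in[0,1]$, so that $E[Y_t|\sigma_t]=W_t$. For $y\in[0,1]$ we have $\exp(-\kappa y)\le1-(\kappa-\kappa^2/2)y$. Therefore
$$\exp\sum_{t\le t_0}\big((\kappa-\kappa^2/2)W_t-\kappa Y_t\big)$$
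is a supermartingale in $t_0$. With probability at least $1-\delta/2$, for all $t_0$,
$$(\kappa-\kappa^2/2)\sum_{t\le t_0}W_t\le\kappa^2\sum_{t\le t_0}e_t^2+\kappa\gamma\Big(1+\sum_{t\le t_0}W_t\Big)+\ln\frac2\delta .$$
Here $\kappa-\kappa^2/2-\kappa\gamma=\kappa^2/2$. On the intersection of the two events,
$$\sum_tW_t\le4Z+2H+2H^2\ln\frac2\delta\le4\Big(Z+H^2\ln\frac6\delta\Big).$$
Together with Equation 7, this proves the theorem. □

## SLF-IGW With Different Modeling Assumptions

The Interval Algorithm serves both DBNs and decision trees. In an MDP of size $L$, Theorem 1 gives $Z\le\frac L2\ln\frac{12n}\beta+nA\ln\frac{2nA}\delta$. Substituting into Theorem 2 and using $nA\le L$ proves the following.

**Corollary 1** *In any factored-state MDP of size $L$, with probability at least $1-\delta$, SLF-IGW with the Interval Algorithm makes*
$$O\left(\frac{\Gamma\,L}{\epsilon^2(1-\gamma)^6}\,\ln\frac{nA}{\epsilon\delta(1-\gamma)^2}\right)$$
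*mistakes. For DBNs of degree $k$, and for decision trees of depth $k$, this holds with $L=2^knA$. The algorithm needs neither $k$ nor $L$ as input.*

If $k$ is known, the experts can be restricted to depth $k$ with no change to the proof. For fixed $k,A,\epsilon,\gamma$ there are then polynomially many experts, and each prediction is a root of a piecewise linear function with $J$ pieces. Sparse sampling (Kearns, Mansour, & Ng 2002) estimates the optimal action values at a state, to any prescribed accuracy and confidence, with a number of simulator calls independent of the state space. Applied to Equation 2, it is a valid planner. Each timestep then takes a number of arithmetic operations and reward evaluations polynomial in $n$.

## Lower Bounds

We now show that the order $n\ln n$, the quasi-polynomial factor, and the use of randomization are all necessary. The hard instances are combination locks in which advancing has a cost, as in the deep-sea problem of Osband et al. (2019). We grade the costs so that an agent that is already deep in the lock cannot continue with high probability without making a mistake.

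Fix an integer $m\ge1$ with $\gamma^{m+1}\ge24\epsilon$. Put
$$\Delta=\frac{\gamma^{m+1}}3\ge8\epsilon,\qquad G_0=\max\Big\{8,\ \big\lfloor(8/m)^m\gamma^{-m(m-1)/2}\big\rfloor\Big\}.$$

**Lock domain** Time is divided into *rounds* with steps $0,\dots,\rho-1$. Here $\rho\le4m$ is the least power of two that is at least $m+2$. There are $D$ *blocks*, each containing $b\ge8$ *contexts*. The rounds pass through all $Db$ contexts in a fixed cyclic order. We call $v$ of the actions *forward* actions, where $1\le v\le A-1$, and the others *quit* actions.

Each round starts at position 0. At position $j<m$, a forward action pays 0 and leads to position $j+1$. A quit action ends the attempt for that round and pays $r_j$, where
$$r_0=2\Delta,\qquad r_j=\gamma^{-j}\Delta\,\frac{m-j}m\quad(1\le j\le m).$$
These numbers lie in $[0,1]$. A round that reaches position $m$ is *complete*, and it *plays* the pair formed by its context and its word of $m$ forward actions.

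Each block has a secret *key*, consisting of one of its contexts and one word. If a round plays a key, the lock opens and reward 1 is paid at step $m+1$. All other rewards are 0.

The state is a function of the time, the actions taken in the current round, and whether the lock has just opened. This function does not depend on the keys. At step 0 of a round it depends on the time alone.

**Lemma 3** *For every algorithm there are keys such that, with probability at least $1/2$, the algorithm makes at least $D\min\{b,v^mG_0\}/32$ mistakes in the Lock domain. For a deterministic algorithm the bound is $Db/32$.*

**Proof:** Actions have no effect on later rounds, so the gaps $V^*-Q^*$ can be computed within a round. In a context without a key, quitting is optimal at every position. A forward action at position $j$ has gap $\Delta_j=r_j-\gamma r_{j+1}$, where $\Delta_0\ge\Delta$ and $\Delta_j=\gamma^{-j}\Delta/m$ for $1\le j<m$. In a key context, quitting at position 0 has gap $3\Delta-2\Delta=\Delta$.

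Call a round *bold* if, at some position $j<m$ that it reaches, the algorithm gives the forward actions total probability greater than $\epsilon/\Delta_j$. The loss $V^*(s_t)-V^\pi(\sigma_t)$ is at least the expected gap of $a_t$. We obtain three facts.

1. A bold round in a context without a key contains a mistake.
2. A non-bold round in a key context contains a mistake, since the algorithm quits at position 0 with probability at least $7/8$.
3. Given the past, a round is complete and non-bold with probability at most $\prod_{j<m}\min\{1,\epsilon/\Delta_j\}\le1/G_0$. For a deterministic algorithm this probability is 0.

Let $K=\lfloor\min\{b,v^mG_0\}/8\rfloor$, or $K=\lfloor b/8\rfloor$ in the deterministic case. Draw the keys independently and uniformly, and consider the first $K$ cycles through the contexts.

Fix a block. Define a *reference run* that uses the same random numbers as the real run, but in which this block's key never opens the lock. The reference run is independent of that key. *Mark* a context-word pair of the block if, in the reference run, either of the following holds:

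- its context is that of one of the block's first $K$ bold rounds;
- it is played in a complete non-bold round.

The block has $bv^m$ pairs and $Kb$ rounds. By fact 3, its key is marked with probability at most
$$\frac Kb+\frac K{v^mG_0}\le\frac14 .$$
The second term is absent in the deterministic case.

Suppose the key is unmarked. The two runs agree until the reference run plays the key. This can happen only in a bold round of the block that comes after its first $K$ bold rounds. If the reference run has at least $K$ bold rounds in the block, then the real run shares the first $K$. None of them is in the key context, so fact 1 gives $K$ mistakes. Otherwise the runs agree throughout. The $K$ rounds in the key context are then non-bold, so fact 2 gives $K$ mistakes.

By Markov's inequality, with probability at least $1/2$ at least half of the keys are unmarked. There are then at least $DK/2$ mistakes. Averaging over the keys, and using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, completes the proof. □

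**Results** It remains to realize the Lock domain with few factors and few parents.

**Theorem 3** *Let $m$ and $G_0$ be as above, let $G=(A-1)^mG_0$, and let $k\ge2$. For every algorithm and each item below, there is an MDP with $n$ factors and $A$ actions on which the stated number of mistakes occurs with probability at least $1/2$.*

1. *If $n\ge(mG)^{12}$: at least $\dfrac{G\,n\ln n}{2048\ln G}$ mistakes, in an MDP of degree 2.*
2. *If $n\ge\max\{n_k,10m\}$: at least $c_k\min\{nG_0,n^k\}$ mistakes, in an MDP of degree $k$. For a deterministic algorithm the bound is $c_kn^k$.*
3. *If $n\ge n_0$ and the algorithm is deterministic: at least $e^{c\sqrt n}$ mistakes, in an MDP of size $4nA$.*

*The positive constants $c_k,n_k$ depend only on $k$, and $c,n_0$ are absolute.*

**Proof:** A *ring* of length $p$ consists of $p$ factors, each of which copies its cyclic predecessor. With a suitable initial state, a cell of the ring displays any desired sequence of period $p$. A *token ring* holds a single 1. A prime on a factor denotes its next value.

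All the constructions contain a token ring of length $\rho$, whose cell $x_0$ is on at step 0 of each round. They also contain position bits $x_1,\dots,x_{m-1}$, with $x_{j+1}'=x_j$ under forward actions and $x_{j+1}'=0$ under quit actions. This uses at most $5m$ factors.

There are also output bits $y_i$, defined below. The reward is 1 if some output bit is on. Otherwise it is $r_j$ if the action quits and $j$ is the least index with $x_j=1$, and it is 0 in the remaining cases. Spare factors are constantly 0. The keys will affect only the parents of the output bits.

*Item 1.* Take $v=A-1$, $b=G$, $\nu=\lfloor\ln n/(4\ln G)\rfloor$ and $p=\nu G$. Split the residues modulo $p$ into $\nu$ groups of size $G$. A *candidate* $f$ selects one residue and one word for each group. There are $(Gv^m)^\nu\le G^{2\nu}\le\sqrt n$ candidates.

For each candidate $f$ and forward action $a$, add a ring of length $p\rho$ with a distinguished cell $z_{f,a}$. Arrange that this cell is on at step $j<m$ of a round exactly when $f$ selects the round's number modulo $p$, together with a word that prescribes $a$ at position $j$. Add bits $x_{f,1},\dots,x_{f,m}$, and write $x_{f,0}=x_0$. Under forward action $a$ let
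$$x_{f,j+1}'=x_{f,j}\wedge z_{f,a},$$
and under quit actions let these bits become 0. Thus $x_{f,m}$ is on exactly at step $m$ of a round that plays a residue and word selected by $f$.

Add a token ring whose length $n'\in[n/8,n/4]$ is congruent to 1 modulo $p\rho$. For each $i\le n'$, let $y_i'$ be the conjunction of cell $i$ of this ring with $x_{f_i,m}$, where $f_i$ is a secret candidate.

The context of a round is the position of this token at step $m$, together with the round's number modulo $p$. By the Chinese remainder theorem, the rounds cycle through all $n'p$ contexts. A block consists of a token position and a group. Choosing the $f_i$ is the same as choosing one key per block. This is a Lock domain of degree 2 with $D=n'\nu$.

We check the sizes. The hypothesis gives $mG^2\le n^{1/6}$, $n\ge8^{12}$ and $3\le\nu\le(\ln n)/8$. Hence $p\rho\le n^{1/6}\ln n\le n/8$, so $n'$ exists. The number of factors is at most
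$$5m+2n'+\sqrt n\,(vp\rho+m)\le n/4+n/2+n^{2/3}\ln n\le n .$$
Since $D\ge(n/8)\ln n/(8\ln G)$, Lemma 3 gives item 1.

*Item 2.* Take $v=1$. Add $k$ token rings of pairwise coprime odd lengths $p_1,\dots,p_k$. For each $i\le p_1$ add a bit $o_i$. Under the forward action, $o_i'$ is the conjunction of $x_{m-1}$ with cell $i$ of the first ring. Under quit actions it is 0. Let $y_i'$ be the conjunction of $o_i$ with one secret cell from each of the other $k-1$ rings.

The context consists of the first token's position at step $m-1$ and the other tokens' positions at step $m$. Its first coordinate is the block. Since $\rho$ is a power of two, the rounds cycle through all contexts. This is a Lock domain of degree $k$ with $D=p_1$ and $b=p_2\cdots p_k$. It uses at most $5m+2p_1+\sum_jp_j$ factors.

Let $p_j$ be the largest power of the $j$th odd prime not exceeding $n/(4k)$. The number of factors is then at most $n$. Moreover $D=\Omega(n)$ and $b=\Omega(n^{k-1})$, with constants depending only on $k$. Lemma 3 gives item 2.

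*Item 3.* Use the previous construction with $m=1$, taking the ring lengths to be all odd primes up to $\sqrt n/2$, with $p_1=3$. Their sum is at most $n/4$, and their product is $e^{\Omega(\sqrt n)}$ by Chebyshev's estimate. Each of the three output bits is a conjunction, so its tree has at most $\sqrt n$ leaves. Every other tree has at most three leaves. The size is therefore at most $4nA$, and Lemma 3 applies. □

Let $N^*$ be the least number such that some algorithm makes at most $N^*$ mistakes, with probability at least $1-\delta$, from every start state of every MDP with $n$ factors, $A$ actions and degree $k$.

**Corollary 2** *Fix $k\ge2$, $0<\gamma<1$ and $0<\delta<1/2$.*

1. *There is a constant $C$ such that, for all $A\ge2$, all $\epsilon\le\gamma^2/24$, and all $n$ sufficiently large in terms of $A$ and $\epsilon$,*
$$(A/\epsilon)^{-C}\Lambda\ \le\ \frac{N^*}{n\ln n}\ \le\ (A/\epsilon)^{C}\Lambda,\qquad \Lambda=\Big(\frac A{h_0\sqrt\epsilon}\Big)^{h_0},$$
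*where $h_0$ is as in Equation 1.*
2. *Fix also $A$ and $\theta>0$, and let $n\to\infty$ with $\ln(1/\epsilon)=\sqrt{2\theta\lambda\ln n}$. If $\theta\le k-1$, then $N^*=n^{1+\theta+o(1)}$. If $\theta>k-1$, then $N^*=\Omega(n^k)$.*

**Proof:** Take the largest permitted $m$. Both $m$ and $h$ equal $h_0+O(1)$. Put $\psi(x)=x\ln(A/x)+\lambda x^2/2$. From the definitions and $A-1\ge A/2$,
$$\ln\Lambda=\psi(h_0),\qquad\ln\Gamma=\psi(h)+h\ln(10H),\qquad\ln G\ge\psi(m)-\lambda m/2 .$$
On $[1,h]$ we have $|\psi'|=O(\ln(A/\epsilon))$. Also $\ln G=O(\ln^2(A/\epsilon))$. Part 1 follows from Corollary 1 and item 1 of Theorem 3.

In part 2, both $\ln\Gamma$ and $\ln G_0$ equal $\lambda h_0^2/2+O(h_0\ln h_0)=(\theta+o(1))\ln n$, while $1/\epsilon=n^{o(1)}$. Apply Corollary 1 and item 2 of Theorem 3. □

In part 2 the accuracy is only $n^{-o(1)}$, yet the exponent of $n$ can reach $k$. This excludes any bound $f(k)(n/\epsilon)^{C}$ with $C$ independent of $k$, even for fixed $A$ and $\gamma$.

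## Conclusion

At a fixed accuracy and discount factor, an agent can learn an unknown structure with a number of mistakes near-linear in the size of the model. For DBNs of any fixed degree $k\ge2$ and small fixed $\epsilon$, the optimal number is $\Theta(n\ln n)$, while deterministic agents need $\Omega(n^k)$. For small trees of unrestricted depth the separation is superpolynomial. As the accuracy tightens, SLF-IGW attains the optimal exponent of $n$ throughout the range in which that exponent rises from 1 to $k$. We have not determined the exact exponent beyond that range, or the sharp dependence on $\gamma$ as it approaches 1.

## References

Abe, N., and Long, P. M. 1999. Associative reinforcement learning using linear probabilistic concepts. In *ICML*.

Chakraborty, D., and Stone, P. 2011. Structure learning in ergodic factored MDPs without knowledge of the transition function's in-degree. In *ICML*.

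Chernov, A., and Vovk, V. 2009. Prediction with expert evaluators' advice. In *ALT*.

Dann, C.; Mansour, Y.; Mohri, M.; Sekhari, A.; and Sridharan, K. 2022. Guarantees for epsilon-greedy reinforcement learning with function approximation. In *ICML*.

Diuk, C.; Li, L.; and Leffler, B. R. 2009. The adaptive $k$-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. In *ICML*, 249–256.

Duff, M. O. 2002. *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes*. Ph.D. Dissertation, University of Massachusetts Amherst.

Foster, D. J., and Rakhlin, A. 2020. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*.

Foster, D. J.; Kakade, S. M.; Qian, J.; and Rakhlin, A. 2021. The statistical complexity of interactive decision making. arXiv:2112.13487.

Freund, Y.; Schapire, R. E.; Singer, Y.; and Warmuth, M. K. 1997. Using and combining predictors that specialize. In *STOC*.

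Huber, P. J. 1965. A robust version of the probability ratio test. *Annals of Mathematical Statistics* 36:1753–1758.

Kakade, S. M. 2003. *On the Sample Complexity of Reinforcement Learning*. Ph.D. Dissertation, University College London.

Kearns, M., and Koller, D. 1999. Efficient reinforcement learning in factored MDPs. In *IJCAI*, 740–747.

Kearns, M.; Mansour, Y.; and Ng, A. Y. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49:193–208.

Lattimore, T.; Hutter, M.; and Sunehag, P. 2013. The sample-complexity of general reinforcement learning. In *ICML*.

Osband, I.; Van Roy, B.; Russo, D. J.; and Wen, Z. 2019. Deep exploration via randomized value functions. *Journal of Machine Learning Research* 20(124):1–62.

Rosenberg, A., and Mansour, Y. 2021. Oracle-efficient regret minimization in factored MDPs with unknown structure. In *NeurIPS*.

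Strehl, A. L.; Diuk, C.; and Littman, M. L. 2007. Efficient structure learning in factored-state MDPs. In *AAAI*.
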